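\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Contraction Proof of the Excess Risk Bound\\ for Representation Retrieval Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Related data sources can often be modeled by one dictionary of learned features, from which each source takes its own sparse combination. For this model, called Representation Retrieval ($R^2$) learning, Xu and Qu bounded the excess risk by the cost of the dictionary plus the cost of the source-specific coefficients. Existing techniques separate these two costs either by concentrating exponentially many Rademacher suprema or by chaining. We give a short proof that needs neither. It rests on one observation: reading a signed coordinate of a bounded vector is jointly Lipschitz, in the maximum norm, in the vector and in the choice of coordinate. Hence the contraction lemma that removes the loss function, applied a second time, also separates the dictionary from the coefficients. We recover the whole theorem of Xu and Qu, with the constant in its first term reduced from $4$ to $2$.
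\end{abstract}

\section{Introduction}
\label{sec:intro}

Data integration is useful when a feature learned from many sources is cheaper, per source, than a feature learned from one. The Representation Retrieval ($R^2$) framework of \citet{xu2025} exploits this for heterogeneous data. It keeps a dictionary of $D$ trainable functions (\emph{representers}), and each of $S$ sources predicts with its own $\ell_1$-constrained combination of them (\emph{learner}). The main theorem of that paper, Theorem 4.1, quantifies the gain. With $n$ observations per source, the dictionary is paid for at the pooled rate $(nS)^{-1/2}$, and the learners at the Lasso rate $\sqrt{\log(2D)/n}$.

Each of the two costs is easy to bound alone. First, if the learners are fixed, the predictor is a sum over independently chosen representers, and their Rademacher complexities add. Second, if the dictionary is fixed, we have $S$ separate Lasso problems. The difficulty is that both are fitted to the same data, so that one must bound the supremum of a bilinear process over both of its arguments.

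In this work, we remove that difficulty with a deterministic inequality whose proof has two one-line cases. At a vertex of the $\ell_1$ ball, a learner reads one signed coordinate of the vector of representer values. This operation is Lipschitz in the vector and the vertex together. A contraction lemma therefore replaces the bilinear process by a sum of two linear processes, one for the dictionary and one for the learners, and the supremum splits.

As a result, the proof has the same ingredients as the textbook risk bound for a single Lasso with fixed features: McDiarmid's inequality (used once), symmetrization, contraction, and the expected maximum of $2D$ sums of random signs. The contraction lemma is needed in a vector form. Its proof is essentially that of the scalar form, and we include it.

\subsection{Related works}

Earlier techniques for separating a shared representation from task-specific learners fall mainly into two groups. We review them first, and then the origin of the tool used here.

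The closest is the union argument of \citet{maurer2013,maurer2014} for linear dictionaries. It restricts the learners to the $(2D)^S$ extreme points of their constraint set. It then bounds the expected supremum over dictionaries at each extreme point, shows that each of these suprema concentrates around its mean, and controls the largest deviation by a union bound and a tail integral. Its streamlined form in \citet{maurer2014} is the simplest earlier route we know to bounds of this type. \citet{xu2025} also start from a bound for fixed learners (their Lemma 4.1), which they present as a refinement of \citet{maurer2013}. Their remaining steps are deferred to an appendix that we have not seen. We borrow the restriction to extreme points from \citet{maurer2013,maurer2014}. We need no bound for fixed learners, no concentration of Rademacher suprema, and no union over the $(2D)^S$ configurations.

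The second group consists of chain rules for composite classes, proved for Gaussian processes by \citet{maurer2016chain} and \citet{tripuraneni2020}, and for Bernoulli processes by \citet{chu2023}. These cover general Lipschitz learners, but they rely on chaining and do not supply the numerical constants required here.

Our tool is the vector contraction inequality of \citet{maurer2016vector}, whose proof extends the argument of \citet{meir2003} for the scalar contraction principle \citep{ledoux1991}. Lemma~\ref{lem:contraction} below is Maurer's inequality with the Euclidean norm replaced by the maximum norm, which makes Khintchine's inequality unnecessary. We claim no novelty for it. Splitting the resulting average over a product class also appears in \citet{maurer2016vector}, and the related idea of bounding the complexity of a gate times an expert by a sum of complexities goes back at least to \citet{azran2004}. Our contribution is to apply contraction to the choice of extreme point, where it replaces the union argument.

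\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and states the bound to be proved. Section~\ref{sec:method} establishes the Lipschitz property of retrieval. Section~\ref{sec:theory} gives the assumptions and results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{app:proof}. Appendix~\ref{app:range} justifies a convention about the range of the loss and is not used in the proofs.

\section{Preliminaries}
\label{sec:prelim}

This section describes the model, the target inequality, and two standard facts.

For $s=1,\dots,S$, we observe $(\x_i^{(s)},y_i^{(s)})\sim\mu^{(s)}$, $i=1,\dots,n$, and all $nS$ observations are independent. A dictionary is a vector $\Theta=(\theta_1,\dots,\theta_D)$ in $\cG=\cG_1\times\dots\times\cG_D$, where each $\cG_d$ is a class of real functions on the covariate space. The learners $\beta=(\beta^{(1)},\dots,\beta^{(S)})$, with $\beta^{(s)}\in\mathbb{R}^D$, range over a nonempty set $\cH$ on which $\max_s\|\beta^{(s)}\|_1\le\alpha$. The empirical and population risks are
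\[
\hat\cR(\Theta,\beta)=\frac1{nS}\sum_{s=1}^S\sum_{i=1}^n\ell\big(y_i^{(s)},\ip{\beta^{(s)}}{\Theta(\x_i^{(s)})}\big),
\qquad \cR(\Theta,\beta)=\E\,\hat\cR(\Theta,\beta).
\]
Their minimizers over $\cG\times\cH$ are written $(\hat\Theta,\hat\beta)$ and $(\Theta^*,\beta^*)$. As usual, minimizers and suprema are taken to be measurable functions of the data.

The \emph{integrativeness} $\gamma_d=\#\{s:\beta_d^{(s)}\neq0\}$ counts the sources that use the $d$th representer under $\beta$. We also write
\[
\cS_d=\{s:\ \beta_d^{(s)}\ne0\text{ for some }\beta\in\cH\}
\]
for the set of sources that are allowed to use it. \citet{xu2025} take
\begin{equation}
\label{eq:H}
\cH=\{\beta:\ \|\beta^{(s)}\|_1\le\alpha^{(s)},\ s=1,\dots,S\},\qquad 0\le\alpha^{(s)}\le\alpha .
\end{equation}
With the constants $L$, $B$ and $C_\Theta$ of Assumption~\ref{ass} below, their Theorem 4.1 states that, with probability at least $1-\delta$,
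{\small
\begin{equation}
\label{eq:target}
\cR(\hat\Theta,\hat\beta)-\cR(\Theta^*,\beta^*)\le
4L\alpha\sqrt{\frac{C_\Theta}{nS^2}}\,\sup_{\beta\in\cH}\sum_{d=1}^D\sqrt{\gamma_d}
+4\alpha BL\sqrt{\frac{2\log(2D)}{n}}
+B\sqrt{\frac{2\log(2/\delta)}{nS}} .
\end{equation}}

\subsection{Two standard facts}

Throughout, the letter $\sigma$ denotes uniform random signs, and $\varepsilon,\varepsilon'$ denote vectors of such signs. All signs are independent of each other and of the data. Let $Z_1,\dots,Z_N$ be independent, but not necessarily identically distributed.

The first fact is the inequality of \citet{mcdiarmid1989}. If changing any one $Z_j$ changes $U=U(Z_1,\dots,Z_N)$ by at most $c$, then with probability at least $1-\delta$,
\begin{equation}
\label{eq:mcd}
U\le\E U+c\sqrt{N\log(1/\delta)/2}.
\end{equation}
The second is symmetrization by a ghost sample \citep[see, e.g.,][]{bartlett2002}. For uniformly bounded functions $g_{j,t}$,
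\begin{equation}
\label{eq:sym}
\E\sup_t\sum_{j=1}^N\big\{\E g_{j,t}(Z_j)-g_{j,t}(Z_j)\big\}\le2\,\E\sup_t\sum_{j=1}^N\sigma_jg_{j,t}(Z_j).
\end{equation}

\section{Methodology}
\label{sec:method}

Let $V=\{\pm e_1,\dots,\pm e_D\}$ be the vertex set of the unit $\ell_1$ ball. A vertex $v\in V$ retrieves one signed coordinate $\ip vu$ of a vector $u$. Our key inequality is that, for all $u,u'\in[-B,B]^D$ and $v,v'\in V$,
\begin{equation}
\label{eq:key}
\big|\ip vu-\ip{v'}{u'}\big|\le\max\big\{\|u-u'\|_\infty,\ 2B\|v-v'\|_\infty\big\}.
\end{equation}
Indeed, if $v=v'$, the left side is the absolute value of a coordinate of $u-u'$. If $v\ne v'$, the left side is at most $2B$, while $\|v-v'\|_\infty\ge1$.

In words, $\ip vu$ is a $1$-Lipschitz function of the concatenated vector $(u,2Bv)\in\mathbb{R}^{2D}$ in the maximum norm. Inside an expected supremum, contraction then permits the replacement
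\[
\sigma\ip vu\quad\longrightarrow\quad
\underbrace{\ip{\varepsilon}{u}}_{\text{dictionary only}}+\underbrace{2B\ip{\varepsilon'}{v}}_{\text{learner only}} .
\]
The two summands will give the first two terms of \eqref{eq:target}. It matters that we pass to the vertices first. On the whole $\ell_1$ ball, two points at $\ell_1$ distance $2$ can be at maximum distance $2/D$, and \eqref{eq:key} fails.

\section{Theoretical Results}
\label{sec:theory}

In this section, we state the assumptions, the contraction lemma, and a risk bound that contains \eqref{eq:target}.

\begin{assumption}
\label{ass}
\begin{enumerate}[label=(\alph*)]
\item (Loss) For predictions in $[-\alpha B,\alpha B]$, the loss takes values in a fixed interval of length $M$, and each $\ell(y,\cdot)$ is $L$-Lipschitz.
\item (Representers) Every $\theta\in\cG_d$, $d=1,\dots,D$, satisfies $\sup_{\x}|\theta(\x)|\le B$.
\item (Complexity constant) The constant $C_\Theta$ is such that, for $d=1,\dots,D$,
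\[
\E\sup_{\theta\in\cG_d}\sum_{s\in\cS_d}\sum_{i=1}^n\sigma_{s,i}\,\theta(\x_i^{(s)})\le\sqrt{C_\Theta\,n|\cS_d|}.
\]
\end{enumerate}
\end{assumption}

\begin{remark}
These are the conditions of \citet{xu2025}, without their bound on the responses and with two conventions written out. First, they call the loss bounded without naming the bound, and the last term of \eqref{eq:target} corresponds to $M=B$. This reading is forced, since \eqref{eq:target} can fail for any $M>B$ (Appendix~\ref{app:range}). Second, they describe $C_\Theta$ in words, as a common bound on the Rademacher complexities of the $\cG_d$. Its normalization is that the complexity on $m$ points is at most $\sqrt{C_\Theta/m}$, as the case $D=1$ of their Lemma 4.1 shows. Part (c) asks for this only on the pooled sample, and only on average over the data.
\end{remark}

The following lemma is used twice: first to remove the loss, and then to exploit \eqref{eq:key}.

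\begin{lemma}[after \citealp{maurer2016vector}]
\label{lem:contraction}
Let $T$ be a nonempty set. For $j=1,\dots,N$, let $a_j:T\to\mathbb{R}$ and $b_j:T\to\mathbb{R}^K$ be bounded maps with $|a_j(t)-a_j(t')|\le\|b_j(t)-b_j(t')\|_\infty$ for all $t,t'\in T$. Then
\[
\E\sup_{t\in T}\sum_{j=1}^N\sigma_ja_j(t)\le\E\sup_{t\in T}\sum_{j=1}^N\ip{\varepsilon_j}{b_j(t)}.
\]
\end{lemma}

For $K=1$ this is the usual contraction principle. We now state the risk bound.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
{\small
\begin{equation}
\label{eq:main}
\cR(\hat\Theta,\hat\beta)-\cR(\Theta^*,\beta^*)\le
2L\alpha\sqrt{\frac{C_\Theta}{nS^2}}\sum_{d=1}^D\sqrt{|\cS_d|}
+4\alpha BL\sqrt{\frac{2\log(2D)}{n}}
+M\sqrt{\frac{2\log(1/\delta)}{nS}} .
\end{equation}}
\end{theorem}

The three terms account for the dictionary, the learners, and the sampling fluctuation. In the first, each representer is charged only for the sources that may retrieve it. For the class \eqref{eq:H}, the learners $\beta^{(s)}=(\alpha^{(s)}/D)(1,\dots,1)$ attain $\gamma_d=|\cS_d|$ for all $d$ simultaneously. Since always $\gamma_d\le|\cS_d|$, this gives
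\begin{equation}
\label{eq:gamma}
\sum_{d=1}^D\sqrt{|\cS_d|}=\sup_{\beta\in\cH}\sum_{d=1}^D\sqrt{\gamma_d}.
\end{equation}
Comparing \eqref{eq:main} with \eqref{eq:target} term by term, we obtain the result we set out to prove.

\begin{corollary}[Theorem 4.1 of \citealp{xu2025}]
Let $\cH$ be given by \eqref{eq:H}, and let Assumption~\ref{ass} hold with $M=B$. Then for all $n,S,D\ge1$ and $\delta\in(0,1)$, inequality \eqref{eq:target} holds with probability at least $1-\delta$. It remains true with the first term halved and with $\log(1/\delta)$ in place of $\log(2/\delta)$.
\end{corollary}

Identity \eqref{eq:gamma} also holds when each source is confined to a prescribed subset of the dictionary: spread $\alpha^{(s)}$ evenly over that subset. Thus Theorem~\ref{thm:main} covers partially shared dictionaries with the same dependence on integrativeness. An example is blockwise missing data, where a source can use only the representers of the modalities it observes.

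\section{Discussion}
\label{sec:discussion}

The excess risk bound for $R^2$ learning follows from the single-source Lasso argument and one more contraction, justified by \eqref{eq:key}. Concentration is needed only for the confidence term.

The longer union argument remains useful for questions beyond \eqref{eq:target}, and two of them suggest further work. First, for linear dictionaries it yields a first term of order $\sqrt{D/(nS)}$ and a second term that adapts to the covariance of the data \citep{maurer2013,maurer2014}. For full $\ell_1$ balls, the first terms of \eqref{eq:target} and \eqref{eq:main} are both of order $D/\sqrt{nS}$. We do not know whether contraction alone can reach the smaller order. Second, \citet{xu2025} have a separate corollary for the nonconvex constraint associated with their Selective Integration Penalty. Theorem~\ref{thm:main} applies to that class, but \eqref{eq:gamma} need not hold there, and we do not reprove that corollary.

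\appendix

\section{Proofs}
\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:contraction}}

We replace $\sigma_ja_j$ by $\ip{\varepsilon_j}{b_j}$ for one index $j$ at a time, conditioning on all other signs. It therefore suffices to show, dropping the index, that
\[
\E\sup_T(h+\sigma a)\le\E\sup_T(h+\ip\varepsilon b)\qquad\text{for every bounded }h:T\to\mathbb{R}.
\]
For $w\in\mathbb{R}^K$ we have $w=\E[\ip\varepsilon w\,\varepsilon]$, so $\|w\|_\infty\le\E|\ip\varepsilon w|$. Hence, for all $t,t'\in T$,
\begin{align*}
(h+a)(t)+(h-a)(t')
&\le\E\big[h(t)+h(t')+|\ip\varepsilon{b(t)-b(t')}|\big]\\
&\le\E\Big[\sup_T(h+\ip\varepsilon b)+\sup_T(h-\ip\varepsilon b)\Big]
=2\,\E\sup_T(h+\ip\varepsilon b).
\end{align*}
The second inequality holds for either sign inside the absolute value, and the equality uses the symmetry of $\varepsilon$. The supremum of the left side over $t,t'$ is $2\,\E\sup_T(h+\sigma a)$. \qed

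\subsection{Proof of Theorem~\ref{thm:main}}

Let $u_{s,i}=u_{s,i}(\Theta)\in[-B,B]^D$ have $d$th coordinate $\theta_d(\x_i^{(s)})$ if $s\in\cS_d$, and $0$ otherwise. For $\beta\in\cH$, the prediction at $\x_i^{(s)}$ equals $\ip{\beta^{(s)}}{u_{s,i}}$.

\medskip\noindent\emph{Step 1: the standard reduction.}
Since $\hat\cR(\hat\Theta,\hat\beta)\le\hat\cR(\Theta^*,\beta^*)$, the left side of \eqref{eq:main} is at most
\[
U=\sup_{\cG\times\cH}(\cR-\hat\cR)+(\hat\cR-\cR)(\Theta^*,\beta^*).
\]
Changing one observation changes $U$ by at most $2M/(nS)$, and the second summand has mean zero. By \eqref{eq:mcd} and \eqref{eq:sym}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:U}
U\le\frac{2W}{nS}+M\sqrt{\frac{2\log(1/\delta)}{nS}},
\qquad
W=\E\sup_{\Theta,\beta}\sum_{s,i}\sigma_{s,i}\,\ell\big(y_i^{(s)},\ip{\beta^{(s)}}{u_{s,i}}\big).
\end{equation}

\medskip\noindent\emph{Step 2: two contractions.}
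Applying Lemma~\ref{lem:contraction} conditionally on the data, we get
\begin{align}
W&\le L\,\E\sup_{\Theta,\beta}\sum_{s,i}\sigma_{s,i}\ip{\beta^{(s)}}{u_{s,i}}\label{eq:c1}\\
&\le L\alpha\,\E\sup_{\Theta\in\cG,\ v\in V^S}\sum_{s,i}\sigma_{s,i}\ip{v_s}{u_{s,i}}\label{eq:c2}\\
&\le L\alpha\,\E\sup_{\Theta\in\cG,\ v\in V^S}\sum_{s,i}\big\{\ip{\varepsilon_{s,i}}{u_{s,i}}+2B\ip{\varepsilon'_{s,i}}{v_s}\big\}\label{eq:c3}\\
&=L\alpha\sum_{d=1}^D\E\sup_{\theta\in\cG_d}\sum_{s\in\cS_d}\sum_{i=1}^n\varepsilon_{s,i,d}\,\theta(\x_i^{(s)})
+2L\alpha B\sum_{s=1}^S\E\Big\|\sum_{i=1}^n\varepsilon'_{s,i}\Big\|_\infty.\label{eq:c4}
\end{align}
Here \eqref{eq:c1} is the lemma with $K=1$ and $b_{s,i}=L\ip{\beta^{(s)}}{u_{s,i}}$. Line \eqref{eq:c2} holds because the sum is linear in $\beta$ and each $\beta^{(s)}$ lies in the convex hull of $\alpha V$. Line \eqref{eq:c3} is the lemma with $K=2D$ and $b_{s,i}=(u_{s,i},2Bv_s)$, whose hypothesis is \eqref{eq:key}. Finally, \eqref{eq:c4} holds because $\theta_1,\dots,\theta_D,v_1,\dots,v_S$ vary freely and now occur in separate summands.

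\medskip\noindent\emph{Step 3: the two sums.}
By Assumption~\ref{ass}(c), the $d$th expectation in the first sum of \eqref{eq:c4} is at most $\sqrt{C_\Theta n|\cS_d|}$. Each norm in the second sum is a maximum of $2D$ sums of $n$ independent signs. The usual exponential-moment bound \citep{massart2000}, from Jensen's inequality and $\cosh\lambda\le e^{\lambda^2/2}$, gives
\[
\E\Big\|\sum_{i=1}^n\varepsilon'_{s,i}\Big\|_\infty\le\inf_{\lambda>0}\frac1\lambda\log\big(2De^{n\lambda^2/2}\big)=\sqrt{2n\log(2D)}.
\]
Thus $W\le L\alpha\sqrt{C_\Theta n}\sum_d\sqrt{|\cS_d|}+2L\alpha BS\sqrt{2n\log(2D)}$. Substituting this in \eqref{eq:U} gives \eqref{eq:main}. \qed

\section{The range of the loss}
\label{app:range}

We show that \eqref{eq:target} can fail once the range $M$ of the loss exceeds $B$. Rescaling the representers, responses and loss by a common factor, we may take $B=1$ and $M>1$. Let $S=D=\alpha=\alpha^{(1)}=C_\Theta=1$, and let $\cG_1$ contain only the constant function $1$. Take $\ell(y,z)=\frac M2\min(|y-z|,2)$, so that $L=M/2$. For $a>0$ and $n>a^2$, let $y\in\{-1,1\}$ have mean $a/\sqrt n$.

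For $|\beta|\le1$ the loss equals $\frac M2(1-y\beta)$, so $\beta^*=1$. When the sample mean of the responses is negative, $\hat\beta=-1$ and the left side of \eqref{eq:target} is $Ma/\sqrt n$. By the central limit theorem, the probability of this event tends to $\Phi(-a)$, where $\Phi$ is the standard normal distribution function. With $\delta=\Phi(-a)/2$, the right side of \eqref{eq:target} is $n^{-1/2}$ times
\[
2M+2M\sqrt{2\log2}+\sqrt{2\log\{4/\Phi(-a)\}}=a+O(1)\qquad(a\to\infty).
\]
Fix $a$ so large that this is less than $Ma$. Then for all large $n$, inequality \eqref{eq:target} fails with probability greater than $\delta$.

\end{document}
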